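# Gradient Leakage in Transformers up to the Parameter Count: Sharp Thresholds for Attack and Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches and added noise are the two standard defenses against gradient leakage. We determine how much of each is needed for a decoder-only ReLU transformer at Gaussian initialization. Known guarantees for exact text recovery rely on a rank-deficient gradient, which limits the number of tokens to about the width $d$. We give a polynomial-time attack that exactly recovers a batch of $\widetilde\Omega(d^2/n^6)$ sequences of length $n$ from one gradient. The data distribution is arbitrary. The attacker needs either samples from it or the gradients of $\log^2 d$ clients, in which case it recovers the text of all of them. The attack tolerates Gaussian or Laplace noise whose standard deviation in each coordinate is within a $\mathrm{poly}(n,\log d)$ factor of the norm of an entire per-sequence gradient. For $n=d^{o(1)}$ we show that both thresholds are optimal up to $d^{o(1)}$. In this regime, aggregation protects nothing until the batch has about as many sequences as the model has parameters. Below that size, preventing complete reconstruction takes essentially the noise that differential privacy prescribes.

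## 1 Introduction

Transformers [VSP+17] are often trained on text that its owners will not hand over. In federated learning [MMR+17], each client keeps its text and sends only a gradient. Zhu, Liu and Han [ZLH19] showed that gradients can be inverted. The usual responses are to sum the gradient over many examples and to perturb it.

Li, Song, Wang and Yang [LSWY23] sought a theory of attack and defense for transformers. For softmax regression, a simplified model of attention, they analyze Newton's method on the gradient-matching loss from a starting point near a minimizer. They also show that Laplace noise gives differential privacy. This leaves open whether the gradient determines the data, whether the data can be found without a warm start, and how much protection is necessary.

The exact attack DAGER [PDB+24] recovers text when the batch has fewer tokens than the width $d$. Beyond that point the gradient matrices generically have full rank and its test is vacuous. Yet each of these matrices has at least $d^2$ entries. We show that the number of entries is the true limit.

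**Definition 1.1** (Released gradient). Let $\ell(x)$ be the next-token loss of a transformer on a sequence $x$ of $n$ tokens. A client holding $x_1,\dots,x_B$ releases
$$G=\sum_{b=1}^B\nabla\ell(x_b)+\Xi,$$
where $\Xi$ has i.i.d. centered Gaussian or Laplace entries of variance $\sigma^2\ge0$.

Consider a model of constant depth with $\Theta(d^2)$ parameters. Each $\nabla\ell(x)$ then has norm $\sqrt d$ up to a $\mathrm{poly}(n,\log d)$ factor. We prove two results.

- **Attack.** Let the sequences be i.i.d. from any distribution. Suppose that $B\le d^2/n^6$ and $\sigma\le\sqrt d/n^2$, up to logarithmic factors. An attacker who can sample from the distribution recovers the whole batch exactly in polynomial time. A server that knows nothing about the distribution, but receives $\log^2d$ such gradients, recovers every sequence of every client (Theorem 5.4). The attacker does not modify the model.
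- **Defense.** Let $n\to\infty$ with $n=d^{o(1)}$. Suppose that $\sigma\ge d^{1/2+\varepsilon}$, or that $B\ge d^{2+\varepsilon}$ and $\sigma$ is at least inverse polynomial. Then no attacker recovers a constant fraction of a uniformly random batch. Both thresholds are therefore sharp in the exponent, and clipping only rescales the noise threshold (Theorem 6.3).

The theorems concern ReLU networks at initialization. For constant depth and MLP width $\Theta(d)$, they pass the barrier of $d$ tokens when $n\le d^{1/5-\varepsilon}$. DAGER applies to trained weights and needs no samples or additional gradients, so our result does not subsume it.

## 2 Related Work

We review three lines of work and identify the ideas we take from each.

**Gradient Leakage for Text.** DAGER [PDB+24] grows prefixes one token at a time and tests whether each hidden state lies in the span of a gradient. We keep its search and replace its test. TIGER [KPDV26] makes subspace attacks more tolerant of noise, and SOMP [LL26] uses matching pursuit. Shrikanth et al. [SDP+26] combine a correlation-guided beam search with subtraction of recovered sentences. They report recovering up to about 80% of sentences from aggregates of up to about $4d$ tokens. We know of no earlier recovery guarantee for $d^{1+\Omega(1)}$ tokens with an unmodified transformer. Attacks that alter the weights [FGR+23] use a stronger adversary.

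**Provable Reconstruction.** Wang, Lee and Lei [WLL23] recover continuous inputs of random fully connected networks by correlating the gradient with Hermite polynomials of the weights. For two layers, input dimension $d$ and width $m$, the error is $\widetilde O(B\sqrt{d/m})$. Liu et al. [LWCL24] extend this analysis to several defenses. Our tests are also nonlinear functions of the weights. The observation that the kink of ReLU separates nearby inputs comes from work on kernel conditioning [PSG20]. Nikolaou et al. [NMC+25] show that transformer representations are almost surely injective, whereas we need a quantitative separation.

**Membership Inference and Differential Privacy.** Tracing attacks test a given candidate by correlating it with an aggregate from which a reference has been subtracted [HSR+08, DSS+15]. Leemann et al. [LPK23] study such tests for gradients. We use the same subtraction, but must find the candidates in an exponentially large set and distinguish sequences that differ in one token. Levi and Dagan [LD26] turn membership inference into reconstruction for distributions designed by the adversary. Hayes et al. [HMB23] bound reconstruction under DP-SGD [ACG+16] for an adversary who knows all other examples. Our converse is a standard use of Fano's inequality, as in [GSS23].

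## 3 Background

Section 3.1 defines the model. Section 3.2 writes out the one gradient matrix that the attack reads.

### 3.1 Decoder-Only Transformer

For $a,b\in\mathbb R^k$, let $[a,b]:=\langle a,b\rangle/k$ and $|a|:=[a,a]^{1/2}$. RMS normalization is $\mathsf N(a):=a/|a|$.

The model has vocabulary $\mathcal V$, width $d$, MLP width $m$, depth $L$, and $H$ heads of dimension $d_h=d/H$. A *prefix* is a string $u\in\mathcal V^t$ with $1\le t\le n$. By causality, the state at position $t$ is a function of the prefix ending there. Start with $r_0(u):=e_{u_t}+p_t$, the sum of a token embedding and a position embedding.

In block $l$, put $z_i:=\mathsf N(r_{l-1}(u_{\le i}))$. Each head has its own $W^Q,W^K,W^V\in\mathbb R^{d_h\times d}$ and outputs
$$\sum_{i\le t}\alpha_iW^Vz_i,\qquad \alpha:=\mathrm{softmax}\big((\langle W^Qz_t,W^Kz_i\rangle/\sqrt{d_h})_{i\le t}\big).$$
Let $a_l(u)\in\mathbb R^d$ be the concatenation of the head outputs, and define
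$$\tilde r_l:=r_{l-1}+O_la_l,\qquad h_l:=\mathsf N(\tilde r_l),\qquad r_l:=\tilde r_l+A_l\,\mathrm{relu}(W_lh_l).$$
Here $O_l\in\mathbb R^{d\times d}$, $W_l\in\mathbb R^{m\times d}$ and $A_l\in\mathbb R^{d\times m}$. The prediction is $\pi(u):=\mathrm{softmax}(U\,\mathsf N(r_L(u)))$, where $U$ has rows $U_y\in\mathbb R^d$ for $y\in\mathcal V$.

Every $x\in\mathcal V^n$ is followed by a fixed token $x_{n+1}=\mathtt{eos}$. Its loss is
$$\ell(x):=-\sum_{t=1}^n\log\pi(x_{\le t})_{x_{t+1}}.$$

We call a matrix with $k$ columns *Gaussian* if its entries are i.i.d. $N(0,1/k)$. At initialization all weight matrices are Gaussian, all embeddings are $N(0,I_d)$, and all of these are independent.

### 3.2 Gradient of the Last MLP

Let $\Pi_v$ be the orthogonal projection onto $r_L(v)^\perp$, and let $\mathbf 1_y$ be the indicator vector of token $y$. The matrix $W_L$ affects each prediction only through the state at the same position. The chain rule therefore gives
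$$\nabla_{W_L}\ell(x)=\sum_{t=1}^n\phi(x_{\le t},x_{t+1}),\qquad \phi(v,y):=\delta(v,y)\,h_L(v)^\top,\tag{1}$$
where
$$\delta(v,y):=\frac{\mathbf 1(W_Lh_L(v)>0)\circ A_L^\top g(v,y)}{|r_L(v)|},\qquad g(v,y):=\Pi_vU^\top(\pi(v)-\mathbf 1_y).$$

## 4 Preliminary

Section 4.1 fixes notation, and Section 4.2 states the two problems.

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\langle X,Y\rangle$ for the Frobenius inner product. Scalar functions act entrywise. We write $u\preceq x$ if $(x_1,\dots,x_{n+1})$ begins with $u$.

The letters $c,C$ denote positive absolute constants, and $d$ is sufficiently large. Put $\lambda:=\log d$ and $\Lambda:=L\lambda$. The symbol $\widetilde O(b)$ denotes a quantity of absolute value at most $\Lambda^Cb$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\lambda^2}$. This property survives intersections of $\mathrm{poly}(d)$ events.

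### 4.2 Problem Definitions

Throughout, $C_0$ is a sufficiently large absolute constant, and we assume
$$L\ge2,\qquad H\ge\lambda^2,\qquad d\le m,|\mathcal V|\le d^{10},\qquad n\le d^{1/3}/\Lambda^{C_0}.\tag{2}$$

**Definition 4.1** (Attack). Let $\mathcal D$ be any distribution on $\mathcal V^n$, fixed before the weights are drawn. There are $K$ clients, with $\lambda^2\le K\le d$. Client $k$ independently draws $B$ sequences i.i.d. from $\mathcal D$ and releases $G_k$ as in Definition 1.1. The attacker knows the weights and $B$, and has one of two kinds of access.

- With *server access*, it sees $G_1,\dots,G_K$ and knows nothing about $\mathcal D$.
- With *sample access*, it sees only $G_1$ and can sample from $\mathcal D$.

Let $c_k(x)$ be the multiplicity of $x$ in batch $k$.

**Definition 4.2** (Defense). If an attacker outputs a list of sequences, its *recovery rate* is the expected fraction of the first batch that appears in the list. A defense succeeds on $\mathcal D$ if this rate tends to zero for every attacker that outputs a list of polynomial size, regardless of running time.

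## 5 Recover Text from Gradient

Section 5.1 shows that distinct prefixes have separated hidden states. Section 5.2 turns this weak separation into linear tests that respond to one prefix and almost ignore every other. Section 5.3 runs the tests in a tree search.

### 5.1 Prefixes are Separated

Put $s:=1/(n\Lambda^3)$. By (2), $1/s\le d^{1/3}$.

**Lemma 5.1** (Separation). Fix distinct prefixes $u,v$. W.o.p., the following hold for all $1\le l\le L$.

- **Part 1.** $|\tilde r_l(u)|$ and $|r_l(u)|$ lie in $[1,2\Lambda]$, and $\|a_l(u)\|_\infty\le\lambda$.
- **Part 2.** $1-[h_l(u),h_l(v)]^2\ge s^2$.

The proof is in Appendix B.

### 5.2 Probes are Nearly Biorthogonal

Correlating the gradient with $\phi(u,y)$ does not isolate $u$, because prefixes that differ in one early token have similar gradients. Instead we apply a short, rapidly oscillating wave to the preactivations of $u$. The wave detects the kink of ReLU at $u$. Given the preactivations of any other prefix, its phase is nearly random.

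We do this in the last two blocks, once for each factor of $\delta h^\top$. The two cancellations multiply to give a factor $1/\sqrt{dm}$.

**Definition 5.2** (Probe). Let
$$f(z):=s^{-1/2}\exp\Big(-\frac{z^2}{2s^2}+\frac{\mathrm i\lambda z}{s}\Big),\qquad f_1:=\operatorname{Im}f,\qquad f_2:=-\operatorname{Re}f.$$
For $Z\sim N(0,1)$, let $\kappa_1:=\mathbb E[f_1(Z)\mathbf 1(Z>0)]$ and $\kappa_2:=\mathbb E[f_2(Z)\,\mathrm{relu}(Z)]$. For a prefix $u$ and a token $y$, define
$$\psi(u,y):=-f_1(W_Lh_L(u))\circ A_L^\top U_y,\qquad \chi(u):=A_{L-1}f_2(W_{L-1}h_{L-1}(u)),$$
$$\Phi(u,y):=\frac{|r_L(u)|\,|\tilde r_L(u)|}{\kappa_1\kappa_2\,d}\;\psi(u,y)\,\chi(u)^\top\in\mathbb R^{m\times d}.$$

**Lemma 5.3** (Near biorthogonality). Fix prefixes $u,v$ and tokens $y,y'$. W.o.p., the following hold.

- **Part 1.** If $u\ne v$, then $\langle\Phi(u,y),\phi(v,y')\rangle=\widetilde O(s^{-2}/\sqrt{dm})$.
- **Part 2.** $\langle\Phi(u,y),\phi(u,y')\rangle=\mathbf 1(y=y')+\widetilde O(s^{-3/2}/\sqrt d)$.
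- **Part 3.** $\|\Phi(u,y)\|_F=\widetilde O(s^{-2}/\sqrt d)$.

The proof is in Appendix C.

### 5.3 Main Result

Let $T_k(u,y)$ be the inner product of $\Phi(u,y)$ with the $W_L$ block of $G_k$. The small terms in Part 1 of Lemma 5.3 may share a bias, which accumulates linearly in $B$. The bias cancels in a difference $T_k-T_{k'}$, and what remains grows only as $\sqrt B$.

**Algorithm 1.** Call a prefix $u$ *accepted* if some token $y$ satisfies
$$\max_{k,k'}|T_k(u,y)-T_{k'}(u,y)|\ge\frac12\qquad\text{or}\qquad\frac1{KB}\sum_{k=1}^KT_k(u,y)\ge\frac18.$$

1. Let $\mathcal S_0$ contain only the empty string.
2. For $t=1,\dots,n$, let $\mathcal S_t$ be the set of accepted one-token extensions of strings in $\mathcal S_{t-1}$. Abort if $|\mathcal S_t|>KB$.
3. Output $\mathcal S_n$.

The second acceptance rule catches prefixes so common that every batch contains them equally often. The algorithm tests at most $nKB|\mathcal V|$ prefixes. It runs in polynomial time, counting arithmetic operations and elementary function evaluations at unit cost.

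**Theorem 5.4** (Main result). Assume (2), and suppose that
$$B\le\frac{dm}{n^6\Lambda^{C_0}},\qquad \sigma\le\frac{\sqrt d}{n^2\Lambda^{C_0}}.$$
For every $\mathcal D$, the following hold w.o.p. over the weights, the data and the noise.

- **Part 1.** With server access, Algorithm 1 outputs exactly the set of sequences in the $K$ batches. The differences $c_k(x)-c_{k'}(x)$ are also recovered exactly in polynomial time.
- **Part 2.** With sample access, the first batch is recovered exactly, with multiplicities, in polynomial time.

The proof is in Appendix D. The distribution may have duplicates, long shared prefixes, arbitrary token frequencies, and sequences that differ in a single token.

## 6 Protection by Aggregation and Noise

Section 6.1 determines the size of a per-sequence gradient. Section 6.2 bounds what any attacker can learn. Section 6.3 shows that this bound matches the attack.

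### 6.1 Sensitivity

Call the model *proportional* if $L$, $d_h$, $m/d$ and $|\mathcal V|/d$ are bounded by constants. It then has $P=\Theta(d^2)$ parameters. In statements about proportional models, constants may depend on these bounds.

**Lemma 6.1** (Sensitivity). For a proportional model there is a constant $C_1$ with the following properties.

- **Part 1.** W.o.p., all $x\in\mathcal V^n$ satisfy $\|\nabla\ell(x)\|\le\Gamma:=\sqrt d\,(n\lambda)^{C_1}$.
- **Part 2.** Each fixed $x$ satisfies $\|\nabla\ell(x)\|\ge\sqrt d\,(n\lambda)^{-C_1}$ w.o.p.

### 6.2 Limits of Reconstruction

We now allow clipping at a threshold $\Gamma_0\in(0,\infty]$. Each $\nabla\ell(x)$ is multiplied by $\min\{1,\Gamma_0/\|\nabla\ell(x)\|\}$ before summation.

**Theorem 6.2** (Converse). Fix any weights of a model with $P$ parameters, and suppose that every clipped per-sequence gradient has norm at most $\Gamma_*$. Let $\mathcal D$ be uniform on $\mathcal V^n$, and let $\sigma>0$. Any attacker that outputs at most $J<|\mathcal V|^n$ sequences has recovery rate at most
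$$\frac{\frac PB\log\big(1+\frac{B\Gamma_*^2}{P\sigma^2}\big)+\log2}{n\log|\mathcal V|-\log J}.$$
This holds even if the attacker has both kinds of access.

### 6.3 Threshold Theorem

**Theorem 6.3** (Sharp thresholds). Consider proportional models with $n\to\infty$, $n=d^{o(1)}$, and any clipping threshold $\Gamma_0$ known to the attacker. Put $\Delta:=\min\{\Gamma_0,\sqrt d\}$. Fix $\beta\ge0$ and $\gamma\in\mathbb R$, and let $B=\lceil d^\beta\rceil$ and $\sigma=d^\gamma\Delta$.

- **Part 1.** If $\beta<2$ and $\gamma<0$, then the conclusions of Theorem 5.4 hold for every $\mathcal D$, after the attacker rescales the gradients.
- **Part 2.** If $\beta>2$ or $\gamma>0$, then w.o.p. over the weights the defense succeeds on the uniform distribution.

The proofs for this section are in Appendix E.

For $\varepsilon<1$, Gaussian noise with $\sigma=O(\Gamma_*\sqrt{\log(2/\delta)}/\varepsilon)$ gives $(\varepsilon,\delta)$-differential privacy [DR14, Theorem A.1]. For constant $\varepsilon$ and inverse-polynomial $\delta$, this is $\sigma=\Delta\,d^{o(1)}$. When $\beta<2$, Part 1 shows that reducing this noise by any fixed power of $d$ exposes the entire batch.

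## 7 Conclusion

For short sequences, a gradient of a randomly initialized ReLU transformer reveals nearly as many sequences as the model has parameters, and they can be read out in polynomial time. Only a larger batch, or noise near the level of differential privacy, makes the sum-and-perturb defense effective.

We have not determined the right dependence on $n$. Our proofs do not cover trained weights or smooth activations. It also remains open whether $d^{2-o(1)}$ sequences can be recovered efficiently from a single gradient of a worst-case batch with no side information.

## Appendix

**Roadmap.** Appendix A lists standard concentration facts. Appendix B proves the separation lemma. Appendix C analyzes the probes. Appendix D proves the main result. Appendix E proves the results on defense.

## A Preliminary

The following facts are standard; see [Ver18, Chapters 2, 6 and 7].

**Fact A.1.** Let $M\in\mathbb R^{d_1\times d_2}$ be Gaussian, with $d\le d_1,d_2\le d^{10}$. Let $a,a',z$ be fixed vectors, and let $\lambda\le\tau\le\sqrt d$. Except with probability $e^{-c\tau^2}$,
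$$\|Ma\|_\infty\le\tau|a|,\qquad |[Ma,z]|\le\frac{\tau|a||z|}{\sqrt{d_1}},\qquad |[Ma,Ma']-[a,a']|\le\frac{\tau|a||a'|}{\sqrt{d_1}}.$$
Also, $\|M\|\le2+\sqrt{d_1/d_2}$ w.o.p.

We take $\tau=\lambda$ unless stated otherwise.

**Fact A.2.** Each of the following holds w.o.p.

- **Part 1 (Bernstein).** If the $X_j$ are independent, $|X_j|\le R$ and $\sum_j\mathbb EX_j^2\le S^2$, then $|\sum_j(X_j-\mathbb EX_j)|\le\lambda S+\lambda^2R$.
- **Part 2 (Hoeffding).** For fixed $a$ and independent uniform signs, $|\sum_j\pm a_j|\le\lambda\|a\|$.
- **Part 3 (Hanson–Wright).** For fixed $M$ and $\zeta\sim N(0,I_d/d)$, we have $|\zeta^\top M\zeta-\operatorname{tr}(M)/d|\le\lambda\|M\|/\sqrt d$.
- **Part 4.** For fixed $X$ and noise $\Xi$ as in Definition 1.1, we have $|\langle X,\Xi\rangle|\le\lambda^2\sigma\|X\|_F$.

## B Separation of Prefixes

Fix distinct prefixes $u,v$. They involve at most $3n$ distinct embedding vectors. W.o.p., the Gram matrix of these vectors under $[\cdot,\cdot]$ is within $\lambda/\sqrt d$ of the identity entrywise. By (2), it is then within $0.1$ in operator norm. We condition on such embeddings. Every linear combination $w$ of them with coefficient vector $\xi$ satisfies
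$$0.9\|\xi\|^2\le|w|^2\le1.1\|\xi\|^2.\tag{3}$$

### B.1 The First Attention Layer

**Lemma B.1.** If $u$ and $v$ have the same length $t$ and $u_t=v_t$, then $|a_1(u)-a_1(v)|\ge c/n$ w.o.p.

*Proof.* Choose $j<t$ with $u_j\ne v_j$. Let $\nu_i:=|e_{u_i}+p_i|\in[1,2]$, so that $z_i=(e_{u_i}+p_i)/\nu_i$. Consider one head, with logits $b_i$ and attention weights $\alpha_i$. Primes denote the same quantities for $v$. Note that $z_t=z_t'$, $\nu_t=\nu_t'$ and $b_t=b_t'$.

The two outputs of the head differ by $W^Vw$, where $w:=\sum_i(\alpha_iz_i-\alpha_i'z_i')$. The coefficient of $p_i$ in $w$ is
$$\frac{\alpha_i}{\nu_i}(1-R_i),\qquad R_i:=\frac{\alpha_i'\nu_i}{\alpha_i\nu_i'}.$$
The softmax denominators cancel in $R_j/R_t$, giving
$$\log R_j-\log R_t=b_j'-b_j+\log(\nu_j/\nu_j').$$

The variable $X:=|W^Qz_t|^2$ is distributed as $\chi^2_{d_h}/d_h$, so $\mathbb EX=1$ and $\mathbb EX^2\le3$. The Paley–Zygmund and Markov inequalities give $\Pr[1/4\le X\le16]\ge3/16-1/16=1/8$. Condition on a value of $W^Q$ for which this event holds.

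Each $b_i$ is now $N(0,X)$. The difference $b_j'-b_j$ is Gaussian with variance $X|z_j-z_j'|^2\ge1/16$, by (3). Thus, with probability at least $1/2$ over $W^K$,
$$\sum_{i\le t}e^{b_i}\le10e^8n,\qquad b_j,b_t\ge-12,\qquad|\log R_j-\log R_t|\ge0.1.$$
Indeed, these three events fail with probabilities at most $0.1$, $0.01$ and $0.32$. The first bound is Markov's inequality, the second is a Gaussian tail bound, and the third follows from the bound on a Gaussian density.

On their intersection, $\alpha_j,\alpha_t\ge c/n$, and one of $|1-R_j|,|1-R_t|$ is at least $0.04$. Hence $|w|\ge c/n$ by (3).

Since $W^V$ is independent of $w$, the ratio $|W^Vw|^2/|w|^2$ is again $\chi^2_{d_h}/d_h$. So each head has $|W^Vw|\ge c/n$ with probability at least $1/128$. The heads are independent given the embeddings, and $H\ge\lambda^2$. By a Chernoff bound, w.o.p. at least $H/256$ heads have this property. The claim follows because $|a_1(u)-a_1(v)|^2$ is the average of $|W^Vw|^2$ over the heads. ∎

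### B.2 Proof of Lemma 5.1

By Fact A.1, w.o.p. all value vectors and MLP preactivations along $u$ and $v$ have entries bounded by $\lambda$. Each entry of $a_l$ is a convex combination of value entries. Hence $\|a_l\|_\infty\le\lambda$ at both $u$ and $v$.

Each of the $2L$ residual updates has the form $r\mapsto r+Ma$, where $M$ is Gaussian and independent of $r$ and $a$. For $\theta\in\mathbb R$, write $r^\theta:=r(u)-\theta r(v)$, and define $a^\theta$ similarly. Apply Fact A.1 to orthonormal bases of $\mathrm{span}\{r(u),r(v)\}$ and $\mathrm{span}\{a(u),a(v)\}$. W.o.p., simultaneously for all $\theta$,
$$|r^\theta+Ma^\theta|^2=(1\pm C\lambda/\sqrt d)\,(|r^\theta|^2+|a^\theta|^2).\tag{4}$$
By (2), any product of at most $2L$ of these error factors lies in $[0.9,1.1]$.

**Proof of Part 1.** Take $\theta=0$ in (4). We have $1.8\le|r_0(u)|^2\le2.2$ by (3), and $|a|\le\lambda$ in each update. So every residual vector $r(u)$ satisfies $1\le|r(u)|^2\le1.1(2.2+2L\lambda^2)\le4\Lambda^2$.

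**Proof of Part 2.** Iterating (4) gives
$$|\tilde r_l^\theta|^2\ge0.9\,(|r_0^\theta|^2+|a_1^\theta|^2).$$

Suppose first that $u$ and $v$ differ in length or in their last token. Then one embedding has coefficient $1$ in $r_0^\theta$, so $|r_0^\theta|^2\ge0.9$.

Otherwise $|r_0^\theta|\ge|1-\theta|$, and
$$c/n\le|a_1(u)-a_1(v)|\le|a_1^\theta|+\lambda|1-\theta|,$$
where the first step is Lemma B.1 and the second uses $|a_1(v)|\le\lambda$.

In both cases $|\tilde r_l^\theta|\ge c/(n\lambda)$ for all $\theta$. Therefore
$$1-[h_l(u),h_l(v)]^2=\min_\theta\frac{|\tilde r_l^\theta|^2}{|\tilde r_l(u)|^2}\ge\frac c{n^2\lambda^2\Lambda^2}\ge s^2.\qquad∎$$

## C Analysis of the Probes

### C.1 The Wave Function

**Lemma C.1.** Let $Z\sim N(0,1)$.

- **Part 1.** $|f|^2\le1/s$ pointwise, and $\mathbb E|f(Z)|^2\le1$.
- **Part 2.** $\kappa_1=\Theta(s^{1/2}/\lambda)$ and $\kappa_2=\Theta(s^{3/2}/\lambda^2)$, and both are positive.
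- **Part 3.** If $Z'$ is Gaussian with any mean and variance at least $s^2$, then $|\mathbb Ef(Z')|\le s^{-1/2}e^{-\lambda^2/4}$.

**Proof of Part 1.** The first bound is immediate. For the second, $\mathbb E|f(Z)|^2\le(2\pi)^{-1/2}s^{-1}\int e^{-z^2/s^2}dz=2^{-1/2}$.

**Proof of Part 2.** Substitute $z=sw$, and put $\varphi(w):=e^{-(1+s^2)w^2/2}$. Then
$$\kappa_1=\frac{s^{1/2}}{\sqrt{2\pi}}\int_0^\infty\varphi(w)\sin(\lambda w)\,dw,\qquad \kappa_2=-\frac{s^{3/2}}{\sqrt{2\pi}}\int_0^\infty w\varphi(w)\cos(\lambda w)\,dw.$$
Integrating by parts twice and three times, respectively, shows that the two integrals equal
$$\frac1\lambda-\frac1{\lambda^2}\int_0^\infty\varphi''(w)\sin(\lambda w)\,dw\qquad\text{and}\qquad-\frac1{\lambda^2}+\frac1{\lambda^3}\int_0^\infty(w\varphi)'''\sin(\lambda w)\,dw.$$
The remaining integrals are $O(1)$, uniformly in $s\le1$.

**Proof of Part 3.** The density of $Z'$ multiplied by $e^{-z^2/(2s^2)}$ is a multiple of a Gaussian density, with multiplier at most $1$. That Gaussian has variance $(\mathrm{Var}(Z')^{-1}+s^{-2})^{-1}\ge s^2/2$. Its characteristic function at $\lambda/s$ therefore has modulus at most $e^{-\lambda^2/4}$. ∎

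**Lemma C.2.** Let $W\in\mathbb R^{m\times d}$ be Gaussian, and fix $h,h'$ with $|h|=|h'|=1$. Put $z:=Wh$ and $z':=Wh'$. W.o.p., the following hold for $i=1,2$.

- **Part 1.** $|f_i(z)|\le2$, and
$$[f_1(z),\mathbf 1(z>0)]=\kappa_1+\widetilde O(m^{-1/2}),\qquad[f_2(z),\mathrm{relu}(z)]=\kappa_2+\widetilde O(m^{-1/2}).$$
- **Part 2.** Suppose that $1-[h,h']^2\ge s^2$. Let $w\in\mathbb R^m$ be a function of $z'$ and of randomness independent of $W$. Then $[f_i(z),w]=\widetilde O(m^{-1/2})\,\|w\|_\infty$.

**Proof of Part 1.** The $z_j$ are i.i.d. $N(0,1)$. The variables $|f(z_j)|^2$ lie in $[0,1/s]$ and have mean at most $1$. By Bernstein's inequality, their sum is at most $m+\lambda\sqrt{m/s}+\lambda^2/s\le2m$ w.o.p.

In each of the two inner products, the summands are bounded by $s^{-1/2}$ and have second moment at most $1$. For the second one, this uses the pointwise bound $|zf(z)|\le s^{1/2}$. Bernstein's inequality gives both estimates.

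**Proof of Part 2.** The same argument gives $\sum_j\mathbb E[|f(z_j)|^2\mid z_j']\le2m$ w.o.p. Condition on such a $z'$ and on the independent randomness, which fixes $w$. The $z_j$ are then independent Gaussians of variance $1-[h,h']^2\ge s^2$. W.o.p.,
$$\Big|\sum_jf_i(z_j)w_j\Big|\le\big(ms^{-1/2}e^{-\lambda^2/4}+\lambda\sqrt{2m}+\lambda^2s^{-1/2}\big)\|w\|_\infty.$$
The first term bounds the conditional mean, by Part 3 of Lemma C.1. The other two come from Bernstein's inequality. Dividing by $m$ proves the claim. ∎

When we apply Lemma C.2 to $W_l$, we first condition on the earlier weights. They determine $h_l(u)$ and $h_l(v)$, and Lemma 5.1 supplies the separation.

### C.2 The Right Factor

**Lemma C.3.** Fix prefixes $u,v$. W.o.p., $|\chi(u)|\le3$ and
$$[\chi(u),\tilde r_L(v)]=\kappa_2\mathbf 1(u=v)+\widetilde O(d^{-1/2}).$$

*Proof.* Write $A:=A_{L-1}$, $z:=W_{L-1}h_{L-1}(u)$ and $z':=W_{L-1}h_{L-1}(v)$. Then $\chi(u)=Af_2(z)$, and the norm bound follows from Fact A.1 and Lemma C.2. Next,
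$$\begin{aligned}[\chi(u),\tilde r_L(v)]&=[Af_2(z),\tilde r_{L-1}(v)]+[Af_2(z),A\,\mathrm{relu}(z')]+[\chi(u),O_La_L(v)]\\&=[f_2(z),\mathrm{relu}(z')]+\widetilde O(d^{-1/2}).\end{aligned}$$
The first step expands $\tilde r_L(v)$. The second applies Fact A.1 to $A$ in the first two terms and to $O_L$ in the third, using the norm bounds of Lemma 5.1. This is valid because $z,z'$ and $\tilde r_{L-1}(v)$ do not depend on $A$, while $\chi(u)$ and $a_L(v)$ do not depend on $O_L$.

If $u=v$, finish with Part 1 of Lemma C.2. If $u\ne v$, use Part 2 with $w=\mathrm{relu}(z')$, which satisfies $\|w\|_\infty\le\lambda$ w.o.p. ∎

### C.3 The Left Factor

**Lemma C.4.** Fix prefixes $u,v$ and tokens $y,y'$. W.o.p., the following hold.

- **Part 1.** $\|\psi(u,y)\|=\widetilde O(1)$.
- **Part 2.** If $u\ne v$, then $\langle\psi(u,y),\delta(v,y')\rangle=\widetilde O(m^{-1/2})$.
- **Part 3.** $|r_L(u)|\,\langle\psi(u,y),\delta(u,y')\rangle=\kappa_1\mathbf 1(y=y')+\widetilde O((sd)^{-1/2})$.

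*Proof.* Write $A:=A_L$, $z:=W_Lh_L(u)$, $z':=W_Lh_L(v)$, $\pi:=\pi(v)$ and $g:=g(v,y')$. By Fact A.1, w.o.p. $\|A\|\le3$ and every column of $A$ has squared norm $(1\pm\lambda/\sqrt d)\,d/m$.

Condition on all weights except $U$. The logits $U\mathsf N(r_L(v))$ are i.i.d. $N(0,1)$. They are independent of the vectors $\zeta_a:=\Pi_vU_a$ for $a\in\mathcal V$, which are i.i.d. $N(0,\Pi_v/d)$. We have
$$g=\sum_{a\in\mathcal V}(\pi_a-\mathbf 1(a=y'))\,\zeta_a.\tag{5}$$
The coefficients depend only on the logits, and their squares sum to at most $2$. So, given the logits, $g$ is a centered Gaussian with covariance at most $2I_d/d$. Also $U_y\sim N(0,I_d/d)$. Hence w.o.p.
$$\|g\|\le2,\qquad\|A^\top g\|_\infty=\widetilde O(m^{-1/2}),\qquad\|A^\top U_y\|_\infty=\widetilde O(m^{-1/2}).\tag{6}$$

**Proof of Part 1.** We have $\|\psi(u,y)\|\le\sqrt m\,|f_1(z)|\,\|A^\top U_y\|_\infty$. Apply (6) and Lemma C.2.

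**Proof of Part 2.** We have
$$\langle\psi(u,y),\delta(v,y')\rangle=-\frac{[f_1(z),w]}{|r_L(v)|},\qquad w:=m\,\mathbf 1(z'>0)\circ A^\top U_y\circ A^\top g.$$
The vector $r_L(v)$ depends on $W_L$ only through $z'$, and hence so do $g$ and $w$. By (6), $\|w\|_\infty=\widetilde O(1)$. Apply Part 2 of Lemma C.2 and $|r_L(v)|\ge1$.

**Proof of Part 3.** Now $v=u$. The quantity to be estimated is $-U_y^\top Mg$, where
$$M:=A\,\mathrm{diag}\big(f_1(z)\circ\mathbf 1(z>0)\big)A^\top$$
does not depend on $U$. The bounds on $A$ and Part 1 of Lemma C.2 give
$$\|M\|\le9s^{-1/2},\qquad\operatorname{tr}(M)/d=\kappa_1+\widetilde O(d^{-1/2}).$$

W.o.p., logit $y$ has absolute value at most $\lambda/4$, and at least a quarter of the logits are nonnegative. Condition on such logits. Then
$$\pi_y\le4d^{1/4}/|\mathcal V|\le d^{-1/2},\qquad\|U_y-\zeta_y\|\le\lambda/\sqrt d.$$
By (5), $-g=(\mathbf 1(y=y')-\pi_y)\zeta_y+\zeta'$, where $\zeta'$ is independent of $\zeta_y$ and has norm at most $2$ w.o.p. Thus
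$$-U_y^\top Mg=(\mathbf 1(y=y')-\pi_y)\,\zeta_y^\top M\zeta_y+\zeta_y^\top M\zeta'-(U_y-\zeta_y)^\top Mg.$$

The second term is $\widetilde O(\|M\|/\sqrt d)$ by a Gaussian tail bound given $\zeta'$. The third has the same bound by Cauchy–Schwarz. For the first, Part 3 of Fact A.2 gives
$$\zeta_y^\top M\zeta_y=\operatorname{tr}(\Pi_uM\Pi_u)/d+\widetilde O(\|M\|/\sqrt d),$$
and $|\operatorname{tr}(\Pi_uM\Pi_u)-\operatorname{tr}M|\le\|M\|$. Combining these estimates proves the claim. ∎

### C.4 Proof of Lemma 5.3

By Definition 5.2 and (1),
$$\langle\Phi(u,y),\phi(v,y')\rangle=\frac{|r_L(u)|\,\langle\psi(u,y),\delta(v,y')\rangle}{\kappa_1}\cdot\frac{|\tilde r_L(u)|}{|\tilde r_L(v)|}\cdot\frac{[\chi(u),\tilde r_L(v)]}{\kappa_2}.$$
We estimate the three factors with Lemmas 5.1, C.1, C.3 and C.4.

If $u\ne v$, they are $\widetilde O(s^{-1/2}/\sqrt m)$, $\widetilde O(1)$ and $\widetilde O(s^{-3/2}/\sqrt d)$. This proves Part 1.

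If $u=v$, they are $\mathbf 1(y=y')+\widetilde O(s^{-1}/\sqrt d)$, $1$, and $1+\widetilde O(s^{-3/2}/\sqrt d)$. This proves Part 2.

Part 3 follows from $\|\psi(u,y)\|=\widetilde O(1)$, $\|\chi(u)\|\le3\sqrt d$ and $1/(\kappa_1\kappa_2)=\widetilde O(s^{-2})$. ∎

## D Tree Search: Main Result of Attack

This appendix proves Theorem 5.4. Let $x^k_b$ be sequence $b$ of batch $k$, and let $\mathcal P$ be the set of prefixes of sampled sequences. Let $\mathcal C\supseteq\mathcal P$ consist of the prefixes obtained by appending one token to the empty string or to a member of $\mathcal P$.

We will show that a prefix in $\mathcal C$ is accepted if and only if it lies in $\mathcal P$. Induction on $t$ then gives $\mathcal S_t=\mathcal P\cap\mathcal V^t$.

### D.1 Direct and Remainder Terms

Using (1), write
$$\langle\Phi(u,y),\nabla_{W_L}\ell(x)\rangle=D_{u,y}(x)+R_{u,y}(x).$$
Here $D_{u,y}(x)$ is the term with $x_{\le t}=u$, or zero if there is no such term.

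The set $\mathcal C$ has polynomial size and is independent of the weights. By Lemma 5.3 and a union bound, the following event $\mathcal G$ holds w.o.p. For all $u\in\mathcal C$, all tokens $y$ and all sampled $x$,
$$\|\Phi(u,y)\|_F\le F,\qquad|R_{u,y}(x)|\le\iota,\qquad\begin{cases}D_{u,y}(x)\ge1-\eta&\text{if }uy\preceq x,\\|D_{u,y}(x)|\le\eta&\text{if }u\preceq x,\ uy\not\preceq x,\\D_{u,y}(x)=0&\text{if }u\not\preceq x.\end{cases}\tag{7}$$
Here $F=\widetilde O(n^2/\sqrt d)$, $\iota=\widetilde O(n^3/\sqrt{dm})$ and $\eta=\widetilde O(n^{3/2}/\sqrt d)$. The hidden exponents do not depend on $C_0$. For $C_0$ large enough, the hypotheses of the theorem therefore give
$$\lambda^2\eta\le0.01,\qquad\lambda\iota\sqrt B\le0.01,\qquad\lambda^2\sigma F\le0.01.\tag{8}$$
The rest of the proof uses the model only through (7) and (8). Both $\mathcal C$ and $\mathcal G$ are unchanged when sequences are exchanged between batches.

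### D.2 Cancellation and Soundness

By Part 4 of Fact A.2, w.o.p. the noise contributes at most $0.01$ in absolute value to each $T_k(u,y)$ with $u\in\mathcal C$.

Fix $k\ne k'$. Condition on the weights, the other batches, and the unordered pairs $\{x^k_b,x^{k'}_b\}$ for $1\le b\le B$. This determines $\mathcal C$ and $\mathcal G$. The orders within the pairs remain independent and uniform.

On $\mathcal G$, the sum $\sum_b(R_{u,y}(x^k_b)-R_{u,y}(x^{k'}_b))$ is thus a randomly signed sum of $B$ numbers bounded by $2\iota$. By Hoeffding's inequality, its absolute value is at most $2\lambda\iota\sqrt B\le0.02$ w.o.p. A union bound gives, w.o.p. for all $u\in\mathcal C$, $y$, $k$ and $k'$,
$$\Big|T_k(u,y)-T_{k'}(u,y)-\sum_{b=1}^B\big(D_{u,y}(x^k_b)-D_{u,y}(x^{k'}_b)\big)\Big|\le0.04.\tag{9}$$

If $u\in\mathcal C\setminus\mathcal P$, all direct terms vanish. The differences are then at most $0.04$, and $\frac1{KB}\sum_kT_k(u,y)\le\iota+0.01<1/8$. So $u$ is rejected.

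### D.3 Completeness

For a string $w$, let $\mu(w):=\Pr_{x\sim\mathcal D}[w\preceq x]$.

**Case 1: $\mu(u)\le1/(2B)$.** Fix $k,b,t$ and condition on $x^k_b$. Let $u$ be its prefix of length $t$, let $y$ be its next token, and suppose that $\mu(u)\le1/(2B)$.

The probability that at least $j$ further sequences of batch $k$ begin with $u$ is at most $(B\mu(u))^j\le2^{-j}$. So w.o.p. at most $\lambda^2$ sequences of that batch begin with $u$.

Each other batch independently has no sequence beginning with $u$, with probability at least $1/2$. Since $K\ge\lambda^2$, w.o.p. some batch $k'$ has none. By (7) and (9),
$$T_k(u,y)-T_{k'}(u,y)\ge1-\lambda^2\eta-0.04>1/2.$$
A union bound over $k,b,t$ shows that all such prefixes in $\mathcal P$ are accepted.

The prefixes with $\mu(u)>1/(2B)$ form a deterministic set of size at most $2Bn$. It remains to show that each of them is accepted w.o.p.

**Case 2: $\mu(u)>1/(2B)$, and $\mu(uy)\ge1/2$ for some $y$.** Since $KB\ge\lambda^2$, w.o.p. at least a quarter of all sampled sequences begin with $uy$. Then $u\in\mathcal P$, and (7) gives
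$$\frac1{KB}\sum_kT_k(u,y)\ge\frac14-\eta-\iota-0.01>\frac18.$$

**Case 3: $\mu(u)>1/(2B)$, and $\mu(uy)<1/2$ for all $y$.** Split the batches into $\lfloor K/2\rfloor$ disjoint pairs. For a pair $(k,k')$, call an index $b$ *useful* if, for some $y$, exactly one of $x^k_b,x^{k'}_b$ begins with $uy$. Each index is useful with probability at least
$$\sum_y\mu(uy)(1-\mu(uy))\ge\frac{\mu(u)}2>\frac1{4B}.$$
So each pair of batches independently has a useful index with probability at least $1-e^{-1/4}>1/5$. W.o.p., at least $K/20$ pairs have one. In particular $u\in\mathcal P$.

Condition on the weights, the noise, any unpaired batch, and all unordered pairs $\{x^k_b,x^{k'}_b\}$. This determines $\mathcal G$ and which indices are useful. Assume $\mathcal G$. In each pair of batches that has a useful index, select one such index and a corresponding token $y$. Condition also on the orders at all unselected indices.

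By (7), reversing the order at the selected index changes $T_k(u,y)-T_{k'}(u,y)$ by at least $2(1-2\eta-2\iota)>1$. At least one of the two orders therefore gives a difference of absolute value at least $1/2$. The selected orders are independent and uniform, so $u$ is rejected with conditional probability at most $2^{-K/20}$.

The three cases show that w.o.p. every prefix in $\mathcal P$ is accepted.

### D.4 Multiplicities

For an output sequence $x$, apply (9) with $u=x$ and $y=\mathtt{eos}$. This gives
$$\big|T_k(x,\mathtt{eos})-T_{k'}(x,\mathtt{eos})-(c_k(x)-c_{k'}(x))\,D_{x,\mathtt{eos}}(x)\big|\le0.04.$$
The attacker can compute $D_{x,\mathtt{eos}}(x)$, which is at least $0.99$. Dividing by it and rounding gives $c_k(x)-c_{k'}(x)$. This completes Part 1.

For Part 2, the attacker samples batches $2,\dots,K$, generates their gradients, and applies Part 1. Since it knows $c_2$, it obtains $c_1$. ∎

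## E Proofs for the Defense

### E.1 Proof of Lemma 6.1

**Proof of Part 1.** There are at most $e^{Cn\lambda}$ prefixes. Fact A.1 with $\tau=n\lambda$ has failure probability $e^{-cn^2\lambda^2}$, which allows a union bound over all of them. Repeat the proof of Part 1 of Lemma 5.1 with this $\tau$, noting that $L\tau/\sqrt d=o(1)$. W.o.p., at every prefix:

- every residual vector $r$ satisfies $|r|\ge1$;
- every query, key, value and MLP preactivation has entries bounded by $n\lambda$.

Also, w.o.p. all weight matrices, with the heads stacked, have operator norm $O(1)$.

Now follow backpropagation for one sequence. The Jacobian of $\mathsf N$ at $r$ has norm $1/|r|\le1$. ReLU and the linear maps have Jacobians of norm $O(1)$. The Jacobian of the map from queries, keys and values to attention outputs is block diagonal over the heads. Each block has size $nd_h\times3nd_h$ and entries bounded by $2(n\lambda)^2$, so its norm is $(n\lambda)^{O(1)}$.

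The gradient with respect to all output logits has norm at most $\sqrt{2n}$. Since the depth is bounded, every backpropagated vector has Euclidean norm $(n\lambda)^{O(1)}$. This bounds the embedding gradients. The gradient of each weight matrix is a sum of $n$ outer products of such a vector with an activation of Euclidean norm $O(n\lambda\sqrt d)$. Part 1 follows.

**Proof of Part 2.** By (1), (2) and Lemma 5.3, w.o.p. $\langle\Phi(x,\mathtt{eos}),\nabla_{W_L}\ell(x)\rangle\ge1/2$ and $\|\Phi(x,\mathtt{eos})\|_F=\widetilde O(n^2/\sqrt d)$. Apply Cauchy–Schwarz. ∎

### E.2 Proof of Theorem 6.2

With the weights fixed, the other gradients and the attacker's samples are independent of the first batch and its noise. We treat them as internal randomness of the attacker. Write $G:=G_1$, and write $x_1,\dots,x_B$ for the first batch. Let $\mathcal I$ denote mutual information and $\mathsf h$ differential entropy.

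Let $v_i$ be the variance of coordinate $i$ of the noiseless sum. By independence, $\sum_iv_i\le B\Gamma_*^2$. We claim that
$$\mathsf h(G^{(i)})-\mathsf h(\Xi^{(i)})\le\log(1+v_i/\sigma^2),$$
where the superscript denotes coordinate $i$. For Gaussian noise, this follows because the Gaussian maximizes entropy at a given variance.

For Laplace noise of scale $\varsigma=\sigma/\sqrt2$, every real $w$ satisfies
$$\mathbb E|w+\Xi^{(i)}|=|w|+\varsigma e^{-|w|/\varsigma}\le\varsigma+\frac{w^2}{2\varsigma}.$$
Hence $\mathbb E|G^{(i)}-\mathbb EG^{(i)}|\le\varsigma(1+v_i/\sigma^2)$. A variable with mean absolute value $a$ has entropy at most $\log(2ea)$, with equality for the centered Laplace law. This proves the claim.

Therefore
$$\sum_{b=1}^B\mathcal I(x_b;G)\le\mathcal I(x_1,\dots,x_B;G)\le\sum_{i=1}^P\log\Big(1+\frac{v_i}{\sigma^2}\Big)\le P\log\Big(1+\frac{B\Gamma_*^2}{P\sigma^2}\Big),$$
where the first step uses independence of the sequences, the second uses subadditivity of entropy and the claim, and the last uses concavity.

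Let $\omega_b$ be the probability that $x_b$ is in the attacker's list. An independent uniform sequence is in the list with probability at most $J/|\mathcal V|^n$. The data-processing inequality for relative entropy gives
$$\mathcal I(x_b;G)\ge\omega_b\log(|\mathcal V|^n/J)-\log2.$$
Averaging over $b$ proves the theorem. ∎

### E.3 Proof of Theorem 6.3

**Proof of Part 1.** The attacker divides each gradient by $w_0:=\min\{1,\Gamma_0/\Gamma\}$, which is at least $\Delta/\Gamma$. By Lemma 6.1, w.o.p. every sampled sequence then carries a weight in $[1,\rho]$, where $\rho:=(n\lambda)^{2C_1}=d^{o(1)}$. This weight is a computable function of the sequence and the model. We include the event that these bounds hold in $\mathcal G$, which remains invariant under exchanges.

Thus (7) holds for the weighted terms, with $\eta$ and $\iota$ multiplied by $\rho$. The rescaled noise level is $\sigma/w_0\le d^\gamma\Gamma$. The three quantities in (8) become at most
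$$d^{-1/2+o(1)},\qquad d^{\beta/2-1+o(1)},\qquad d^{\gamma+o(1)}.$$
All three tend to zero, so Appendix D applies.

**Proof of Part 2.** By Lemma 6.1, w.o.p. Theorem 6.2 applies with $\Gamma_*=\min\{\Gamma_0,\Gamma\}\le\Delta\,d^{o(1)}$.

If $\beta>2$, the first term of its numerator is $O(d^{2-\beta}\log d)$. If $\gamma>0$, that term is at most $\Gamma_*^2/\sigma^2\le d^{-2\gamma+o(1)}$. In both cases the numerator is bounded. The denominator tends to infinity because $n\to\infty$ and $J$ is polynomial in $d$. ∎
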